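\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\vs}{\vartheta^\star}
\newcommand{\zs}{\zeta^\star}
\newcommand{\muL}{\mu^{\rm QS}_L}
\newcommand{\muR}{\mu^{\rm QS}_R}
\newcommand{\vb}{\vspace{3mm}}

\title[Quasi-stationary workload: a short proof]{A short proof of the
Mandjes--Palmowski--Rolski theorem\\ on quasi-stationary workload}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a stationary storage system whose input is a spectrally
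one-sided L\'evy process with negative mean, and whose Laplace exponent
attains its minimum in the interior of its domain. Under an additional
analyticity condition, Mandjes, Palmowski and Rolski found the limit law
of the workloads at times $0$ and $t$, given that the system does not
empty in between. We give a short proof that needs no asymptotic
inversion of Laplace transforms. For upward jumps we replace the workload
at time $t$ by the remaining busy period, which is asymptotically
exponential. Downward jumps are reduced to upward jumps by time reversal.
In place of analyticity we assume only that the input is non-lattice.
This is implied by the analyticity condition, and it is necessary for the
limit to exist.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $X$ be a L\'evy process with $X(0)=0$ and $\EE X(1)<0$, and put
$\underline X(t):=\inf_{s\le t}X(s)$. A storage system with net input $X$
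and independent initial content $Q(0)\ge0$ has workload
\[Q(t):=Q(0)+X(t)-\min\{0,\,Q(0)+\underline X(t)\}.\]
Its stationary law $\pi$ is the law of $\sup_{t\ge0}X(t)$. We write
$\PP_\nu$ if $Q(0)$ has law $\nu$, and $\PP_x$ if $Q(0)=x$. The {\it busy
period} ends at
\[T:=\inf\{t\ge0:Q(t)=0\}=\inf\{t\ge0:Q(0)+X(t)\le0\},\]
and $Q(t)=Q(0)+X(t)$ on $\{T>t\}$. Our subject is the {\it
quasi-stationary distribution}, that is, the weak limit
\[\mu(\dd x,\dd y):=\lim_{t\to\infty}
\PP_\pi(Q(0)\in\dd x,\,Q(t)\in\dd y\mid T>t).\]
Its marginals are denoted by $\muL$ and $\muR$.

\vb

Such limits were studied for left-continuous random walks by Daley
\cite{Daley} and Pakes \cite{Pakes}, for more general walks by Iglehart
\cite{Iglehart}, and for the M/G/1 queue by E.~Kyprianou \cite{EK}.
Light-tailed L\'evy processes with a fixed starting point are treated by
Hirano \cite{Hirano} and by A.~Kyprianou and Palmowski \cite{KP}. The
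latter obtain the limit law of $Q(t)$ by Wiener--Hopf methods, and for
upward jumps Yamato \cite{Y2} extends their result to compactly supported
initial laws. Denisov and Shneer \cite{DS} find the tail of $T$ under
$\PP_x$ from the Wiener--Hopf factorization, sharp large deviations and
convolution equivalence.

The law $\mu$ was identified by Mandjes, Palmowski and Rolski
\cite[Thms.~8 and~14]{MPR} for spectrally one-sided input. They assume
that the Laplace exponent has an interior minimum, and that certain
transforms continue analytically to a sector wider than a half-plane.
Their proof computes a double transform by Wiener--Hopf factorization.
Then, for each direction of the jumps, it expands this transform at a
branch point, estimates it at infinity in the sector, and applies a
contour inversion theorem of Doetsch. Palmowski and Vlasiou \cite{PV}
follow the same route to a rate of convergence.

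\vb

We prove the two theorems of \cite{MPR} without any of these steps. The
argument consists of three observations.
\begin{itemize}
\item[(i)] If the jumps are upward, the conditional transform of
$(Q(0),Q(t))$ equals that of $(Q(0),T-t)$ after a change of argument. So
only the tail of $T$ has to be found.
\item[(ii)] Kendall's identity and the local limit theorem give the
asymptotics of $\PP_x(T>t)$ averaged over an interval of starting points.
Monotonicity in $x$ removes the average. It also supplies the bound
needed to integrate over a random starting point.
\item[(iii)] On $\{T>t\}$, a stationary system with downward jumps, read
backwards in time, is a system with upward jumps and an exponential
initial law. So the second theorem needs no further asymptotics.
\end{itemize}
The two classical results in (ii) take a paragraph each, and we prove
them as well. We keep the assumption of an interior minimum, but weaken
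analyticity to the requirement that $X(1)$ be non-lattice. We do not
treat two-sided jumps or rates of convergence.

The ingredients have precedents. The idea of deducing the limit law of
the position from the tail of the hitting time is Yamato's {\it first
hitting uniqueness} \cite{Y1}. He points out in \cite[Rem.~2.2]{Y2} that
it applies to spectrally positive processes, and (i) is a bivariate form
of that remark. Pairing a hitting time identity with a local limit
theorem is an old device for skip-free walks, and the tail asymptotics
for fixed $x$ are known \cite{KP,DS}. What we add is the combination of
these ideas with the uniform bound in (ii) and the reduction (iii).

\vb

Section~\ref{prel} lists the textbook facts that we use and proves the
local limit theorem. Section~\ref{mf} contains two exact formulae.
Section~\ref{qsd} proves the limit theorems and compares our assumptions
with those of \cite{MPR}. Section~\ref{ex} gives examples.

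\section{Preliminaries}\label{prel}

\subsection{L\'evy processes}
The facts in this subsection can be found in \cite{Kbook}. Processes with
monotone paths are excluded throughout. The Laplace exponent
$\psi(\eta):=\log\EE e^{\eta X(1)}$ is strictly convex and analytic in
the interior of the interval where it is finite. A hat refers to the dual
process $\hat X:=-X$. We call $X$ spectrally negative if it has no upward
jumps, and spectrally positive if it has no downward jumps.

\vb

{\it First passage.} Let $X$ be spectrally negative. Let
$\tau(x):=\inf\{t\ge0:X(t)\ge x\}$, and let $\Phi(q)$ be the largest root
of $\psi(\eta)=q$. Since $X(\tau(x))=x$ on $\{\tau(x)<\infty\}$, optional
stopping gives
\begin{equation}\label{fp}
\EE[e^{-q\tau(x)};\,\tau(x)<\infty]=e^{-\Phi(q)x},\qquad q,x\ge0.
\end{equation}

{\it Change of measure and time reversal.} If $\psi(\eta)<\infty$, let
$\PP^\eta$ have density $e^{\eta X(t)-\psi(\eta)t}$ with respect to $\PP$
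on the history up to time $t$. Under $\PP^\eta$ the process $X$ is L\'evy
with exponent $\psi(\eta+\cdot)-\psi(\eta)$, and its jumps keep their
direction. For every L\'evy process, reversing the increments on $[0,t]$
shows that
\begin{equation}\label{dual}
\big(-X(t),\ \underline X(t)-X(t)\big)\ \stackrel{\rm d}{=}\
\big(\hat X(t),\ \inf_{s\le t}\hat X(s)\big).
\end{equation}

{\it Stationary workload.} Let $\EE X(1)<0$. If $X$ is spectrally
negative, then $\pi$ is exponential with rate $\Phi(0)$, by (\ref{fp}).
If $X$ is spectrally positive, the Pollaczek--Khinchine formula reads
\begin{equation}\label{pk}
\tilde\pi(s):=\int e^{-sx}\,\pi(\dd x)
=\frac{\hat\psi'(0+)\,s}{\hat\psi(s)},\qquad s>0.
\end{equation}

{\it Renewal functions.} Let $V$ and $\hat V$ be the renewal functions of
the ascending and descending ladder heights of $X$. A subscript $\eta$
means that they are taken under $\PP^\eta$. They are defined up to a
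constant factor. For a spectrally negative process with mean zero, this
factor can be and will be chosen so that
\begin{equation}\label{ren}
\int_0^\infty e^{-sx}\,\hat V(x)\,\dd x=\frac1{\psi(s)},\qquad s>0.
\end{equation}
Formulae (\ref{pk}) and (\ref{ren}) play no part in proving convergence.
They put the limit in closed form.

\subsection{A local limit theorem}
The non-lattice condition is

\smallskip
\noindent{\bf [NL]}\quad $|\EE e^{\ii uX(1)}|<1$ for all real $u\ne0$.
\smallskip

\noindent Equivalently, $X(1)$ is not concentrated on a set
$a+d\,\mathbb Z$. Hence [NL] is preserved by passing to $\hat X$ or to
$\PP^\eta$. The next lemma is the local limit theorem of Shepp
\cite{Shepp} and Stone \cite{Stone}, and its proof follows Breiman
\cite[Ch.~10]{Breiman}.

\begin{lemma}\label{llt}
Let $Y$ be a L\'evy process satisfying {\rm [NL]}, with $\EE Y(1)=0$ and
$\EE Y(1)^2=\sigma^2\in(0,\infty)$. Put
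$m_t(\dd y):=\sigma\sqrt{2\pi t}\;\PP(Y(t)\in\dd y)$. Then, for
continuous $g$ and real $a<b$,
\[\lim_{t\to\infty}\int_{(a,b]}g\,\dd m_t=\int_a^bg(y)\,\dd y,
\qquad\text{and}\qquad
C:=\sup_{t>0,\,x\in\mathbb R}m_t((x,x+1])<\infty.\]
\end{lemma}

\begin{proof}
Write $\EE e^{\ii uY(t)}=e^{-t\Psi(u)}$. We have
$\Psi(u)\sim\sigma^2u^2/2$ as $u\to0$, and $\Re\Psi$ is continuous and
positive away from $0$. So on each bounded interval $\Re\Psi(u)\ge cu^2$
for some $c>0$. Let $\rho(u):=(\max\{1-|u|,0\})^2$. The function
\[k(y):=\int e^{\ii uy}\rho(u)\,\dd u=\frac{4(y-\sin y)}{y^3}\]
is continuous, integrable and strictly positive. For real $v$, Fubini's
theorem and dominated convergence (substitute $u=w/\sqrt t$) give
\[\int e^{\ii vy}k(y)\,m_t(\dd y)
=\sigma\sqrt{2\pi t}\int\rho(u-v)e^{-t\Psi(u)}\,\dd u
\ \longrightarrow\ 2\pi\rho(v)=\int e^{\ii vy}k(y)\,\dd y.\]
By L\'evy's continuity theorem, $k(y)\,m_t(\dd y)\to k(y)\,\dd y$ weakly.
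Integrating $g\mathbf 1_{(a,b]}/k$ proves the first claim. The second
follows from
\[m_t((x,x+1])\,\min_{[0,1]}k\le\int k(y-x)\,m_t(\dd y)
\le\sigma\sqrt{2\pi t}\int_{-1}^1e^{-ctu^2}\,\dd u
\le\sigma\pi\sqrt{2/c}.\qedhere\]
\end{proof}

\section{Two exact formulae}\label{mf}

In this section $X$ is spectrally positive with $\EE X(1)<0$. Then
$\hat\psi$ is an increasing bijection of $[0,\infty)$ with inverse
$\hat\Phi$. Under $\PP_x$ we have $T=\hat\tau(x)$, so by (\ref{fp}) $T$
is finite and
\begin{equation}\label{LT}
\EE_xe^{-qT}=e^{-\hat\Phi(q)x},\qquad q,x\ge0.
\end{equation}
The first formula trades the workload at time $t$ for the remaining busy
period.

\begin{lemma}\label{residual}
For every initial law $\nu$ and all $\alpha,\beta,t\ge0$,
\[\EE_\nu\big[e^{-\alpha Q(0)-\beta Q(t)};\,T>t\big]
=\EE_\nu\big[e^{-\alpha Q(0)-\hat\psi(\beta)(T-t)};\,T>t\big].\]
\end{lemma}

\begin{proof}
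On the right, apply the Markov property at time $t$ and then (\ref{LT})
with $q=\hat\psi(\beta)$.
\end{proof}

The second is Kendall's identity \cite{Kendall} in integrated form.
Proofs by Laplace transforms are well known; see for instance \cite{BB}.

\begin{lemma}\label{kendall}
For $0\le a<b<\infty$ and $t>0$,
\[\int_a^b\PP_x(T>t)\,\dd x
=\int_t^\infty\EE\big[\hat X(s);\,a<\hat X(s)\le b\big]\,\frac{\dd s}s.\]
\end{lemma}

\begin{proof}
Fix $q>0$ and let
$U(\dd x):=\int_0^\infty e^{-qs}\,\PP(\hat X(s)\in\dd x)\,\dd s$. The
strong Markov property at $\hat\tau(x)$ gives
$U([x,\infty))=e^{-\hat\Phi(q)x}U([0,\infty))$ for $x\ge0$. So on
$[0,\infty)$ the measure $U$ has a density $c\,e^{-\hat\Phi(q)x}$. As
$\eta\uparrow\hat\Phi(q)$,
\[\frac1{q-\hat\psi(\eta)}=\int e^{\eta x}\,U(\dd x)
=\frac c{\hat\Phi(q)-\eta}+O(1),\]
because the negative half-line contributes at most $1/q$. Hence
$c=\hat\Phi'(q)$. Differentiating (\ref{LT}) in $q$ now yields
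\[\int_a^b\EE_x[Te^{-qT}]\,\dd x
=\int_a^bx\,\hat\Phi'(q)e^{-\hat\Phi(q)x}\,\dd x
=\int_{(a,b]}x\,U(\dd x).\]
Thus the measures $s\int_a^b\PP_x(T\in\dd s)\,\dd x$ and
$\EE[\hat X(s);\,a<\hat X(s)\le b]\,\dd s$ have the same Laplace
transform, and so they coincide. Divide by $s$ and integrate over
$(t,\infty)$.
\end{proof}

\section{Quasi-stationary distribution}\label{qsd}

The conditions [SP1] and [SN1] below are those of \cite{MPR}. We show in
Section~\ref{sec:cond} that the remaining conditions of that paper imply
[NL].

\subsection{Spectrally positive L\'evy process}
We assume the following.

\smallskip
\noindent{\bf [SP1]}\quad For some $\vartheta_+<0$, the exponent
$\hat\psi$ is finite on $(\vartheta_+,\infty)$ and attains its minimum
$\zs<0$ at a point $\vs\in(\vartheta_+,0)$.

\begin{theorem}\label{pos}
Let $X$ be spectrally positive and satisfy {\rm [SP1]} and {\rm [NL]}.
Then $\mu$ exists and equals $\muL\otimes\muR$, where for $x,y\ge0$
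\[\muL(\dd x)=\frac{-\zs}{\hat\psi'(0)}\,xe^{-\vs x}\,\pi(\dd x),\qquad
\muR(\dd y)=-\zs e^{\vs y}\,V_{-\vs}(y)\,\dd y.\]
Its Laplace transform at $\alpha,\beta\ge0$, read by continuity at
$\alpha=-\vs$, is
\begin{equation}\label{trpos}
\zs\,\frac{\hat\psi(\alpha+\vs)-(\alpha+\vs)\hat\psi'(\alpha+\vs)}
{\hat\psi(\alpha+\vs)^2}\cdot\frac{\zs}{\zs-\hat\psi(\beta)}.
\end{equation}
\end{theorem}

We first find the tail of $T$, and then the limit for a general initial
law. Put $\sigma^2:=\hat\psi''(\vs)$ and
\[h(x):=xe^{-\vs x},\qquad
r(t):=\int_t^\infty\frac{e^{\zs s}}{\sigma\sqrt{2\pi s^3}}\,\dd s.\]
The function $h$ increases on $[0,\infty)$, and
$r(t+s)/r(t)\to e^{\zs s}$ as $t\to\infty$ for each $s\ge0$.

\begin{lemma}\label{tail}
Under {\rm [SP1]} and {\rm [NL]} there is a constant $C$ such that, for
all $x\ge0$,
\[\lim_{t\to\infty}\frac{\PP_x(T>t)}{r(t)}=h(x),\qquad
\sup_{t>0}\frac{\PP_x(T>t)}{r(t)}\le C\,h(x+1).\]
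\end{lemma}

\begin{proof}
Under $\PP^{-\vs}$ the variable $\hat X(1)$ has mean $\hat\psi'(\vs)=0$
and variance $\sigma^2$. Let $m_s$ and $C$ be as in Lemma~\ref{llt} for
$\hat X$ under this measure. Since
$\PP(\hat X(s)\in\dd y)=e^{\zs s-\vs y}\,\PP^{-\vs}(\hat X(s)\in\dd y)$,
Lemma~\ref{kendall} reads
\[\frac1{r(t)}\int_a^b\PP_y(T>t)\,\dd y
=\frac1{r(t)}\int_t^\infty\frac{e^{\zs s}}{\sigma\sqrt{2\pi s^3}}
\Big(\int_{(a,b]}h\,\dd m_s\Big)\dd s.\]
The right side is an average of the inner integral over $s>t$. By
Lemma~\ref{llt} it tends to $\int_a^bh(y)\,\dd y$, and it is at most
$Ch(b)$ when $b=a+1$. Now $\PP_y(T>t)$ is nondecreasing in $y$. So
$\PP_x(T>t)$ is at most its mean over $[x,x+1]$, which gives the bound.
For $0<\varepsilon<x$ it lies between its means over $[x-\varepsilon,x]$
and $[x,x+\varepsilon]$. Letting $t\to\infty$ and then
$\varepsilon\downarrow0$ gives the limit. The case $x=0$ is trivial.
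\end{proof}

\begin{proposition}\label{general}
Assume {\rm [SP1]} and {\rm [NL]}. Let $\nu$ be a law on $[0,\infty)$
with $0<\int h\,\dd\nu<\infty$, and put
$\nu_h(\dd x):=h(x)\nu(\dd x)/\int h\,\dd\nu$. Then, for
$\alpha,\beta\ge0$,
\[\lim_{t\to\infty}\EE_\nu\big[e^{-\alpha Q(0)-\beta Q(t)}\mid T>t\big]
=\int e^{-\alpha x}\,\nu_h(\dd x)\cdot\frac{\zs}{\zs-\hat\psi(\beta)},\]
and the conditional law of $(Q(0),Q(t))$ converges weakly to the law with
this transform.
\end{proposition}

\begin{proof}
The function $h(x+1)$ is $\nu$-integrable, being bounded by a multiple of
$1+h(x)$. By Lemma~\ref{tail} and dominated convergence, for Borel sets
$A$ and $s\ge0$,
\[\PP_\nu(Q(0)\in A,\ T-t>s\mid T>t)
=\frac{\int_A\PP_x(T>t+s)\,\nu(\dd x)}{\int\PP_x(T>t)\,\nu(\dd x)}
\ \longrightarrow\ \nu_h(A)\,e^{\zs s}.\]
So the conditional law of $(Q(0),T-t)$ converges weakly to the product of
$\nu_h$ and the exponential law with rate $-\zs$. Lemma~\ref{residual}
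turns this into the stated limit. That limit is continuous at
$\alpha=\beta=0$, so the continuity theorem for Laplace transforms gives
weak convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{pos}]
Choose $\eta\in(\vartheta_+,\vs)$ with $\hat\psi(\eta)<0$. Then
$e^{-\eta X(t)}$ is a positive supermartingale, and the maximal
inequality gives $\pi((x,\infty))\le e^{\eta x}$. Hence $\tilde\pi$ is
finite and analytic on $(\eta,\infty)$, and (\ref{pk}) holds there too.
Differentiating it,
\[\int xe^{-sx}\,\pi(\dd x)
=-\hat\psi'(0)\,\frac{\hat\psi(s)-s\hat\psi'(s)}{\hat\psi(s)^2},
\qquad s\ge\vs.\]
At $s=\vs$ this says $\int h\,\dd\pi=-\hat\psi'(0)/\zs\in(0,\infty)$. So
Proposition~\ref{general} applies with $\nu=\pi$, and $\pi_h$ is the
stated $\muL$. Taking $s=\alpha+\vs$ gives (\ref{trpos}). Finally, apply
(\ref{ren}) to $\hat X$ under $\PP^{-\vs}$, with $s=\beta-\vs$. It shows
that $e^{\vs y}V_{-\vs}(y)$ has transform $1/(\hat\psi(\beta)-\zs)$,
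which identifies $\muR$.
\end{proof}

\subsection{Spectrally negative L\'evy process}
Here $\psi$ is finite on $[0,\infty)$, and we assume the following.

\smallskip
\noindent{\bf [SN1]}\quad The exponent $\psi$ attains its minimum $\zs<0$
at a point $\vs>0$.

\begin{theorem}\label{neg}
Let $X$ be spectrally negative and satisfy {\rm [SN1]} and {\rm [NL]}.
Then $\mu$ exists and equals $\muL\otimes\muR$, where for $x,y\ge0$
\[\muL(\dd x)=-\zs e^{-(\Phi(0)-\vs)x}\,\hat V_{\vs}(x)\,\dd x,\qquad
\muR(\dd y)=(\vs)^2\,ye^{-\vs y}\,\dd y.\]
Its Laplace transform at $\alpha,\beta\ge0$ is
\begin{equation}\label{trneg}
\frac{\zs}{\zs-\psi(\alpha+\Phi(0))}\cdot
\Big(\frac{\vs}{\vs+\beta}\Big)^2.
\end{equation}
\end{theorem}

Write $\gamma:=\Phi(0)$, so that $\gamma>\vs$, $\psi(\gamma)=0$ and
$\pi(\dd x)=\gamma e^{-\gamma x}\dd x$. Let $X^\circ$ be a spectrally
positive process with the law that $-X$ has under $\PP^\gamma$. Let
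$Q^\circ$ and $T^\circ$ be the workload and busy period of the system
with input $X^\circ$, started from this same law $\pi$.

\begin{lemma}\label{reverse}
For all $t>0$ and measurable $f\ge0$,
\[\EE_\pi[f(Q(0),Q(t));\,T>t]
=\EE_\pi[f(Q^\circ(t),Q^\circ(0));\,T^\circ>t].\]
\end{lemma}

\begin{proof}
When $Q(0)=x$, the conditions $T>t$ and $x+\underline X(t)>0$ agree
unless $x=-\underline X(t)$. This single value does not affect an
integral in $\dd x$, and the same holds for $X^\circ$. Substituting
$y=x+X(t)$ on each path, we get
\begin{align*}
\EE_\pi[f(Q(0),Q(t));\,T>t]
&=\EE\int_{-\underline X(t)}^\infty
f(x,x+X(t))\,\gamma e^{-\gamma x}\,\dd x\\
&=\EE\Big[e^{\gamma X(t)}\int_{X(t)-\underline X(t)}^\infty
f(y-X(t),y)\,\gamma e^{-\gamma y}\,\dd y\Big]\\
&=\EE\int_{-\underline X^\circ(t)}^\infty
f(y+X^\circ(t),y)\,\gamma e^{-\gamma y}\,\dd y.
\end{align*}
In the last step $e^{\gamma X(t)}$ is the density of $\PP^\gamma$, and
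(\ref{dual}) is applied under $\PP^\gamma$. The last line is the right
side of the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{neg}]
The dual of $X^\circ$ has exponent $\psi(\gamma+\cdot)$. It is finite on
$(-\gamma,\infty)$ and has minimum $\zs$ at $\vs-\gamma\in(-\gamma,0)$.
Thus $X^\circ$ satisfies [SP1] and [NL], with $h(y)=ye^{(\gamma-\vs)y}$.
The measure $h(y)\pi(\dd y)=\gamma ye^{-\vs y}\,\dd y$ is finite and
normalizes to the stated $\muR$. Apply Proposition~\ref{general} to
$X^\circ$ with $\nu=\pi$, and exchange the two coordinates by
Lemma~\ref{reverse}. This gives weak convergence and (\ref{trneg}).
Finally, (\ref{ren}) under $\PP^{\vs}$, with $s=\alpha+\gamma-\vs$,
identifies $\muL$.
\end{proof}

\begin{remark}\label{misprints}
The transforms (\ref{trpos}) and (\ref{trneg}) are exactly those of
\cite{MPR}. The densities printed in the arXiv version of that paper
contain misprints, which are corrected above. In its Theorem~8 the scalar
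in parentheses, evaluated at $\vs$, should be inverted. In its Theorem~14
the rate $\Phi(0)+\vs$ should be $\Phi(0)-\vs$, and the normalizing
constant should involve $\hat V$. Example~\ref{bm} provides a check.
\end{remark}

\subsection{The analyticity conditions}\label{sec:cond}
The proofs of Theorems~\ref{pos} and~\ref{neg} are complete. It remains
to see that they cover every process allowed in \cite{MPR}. Let
\[L(q;\alpha,\beta):=\int_0^\infty e^{-qt}\,
\EE_\pi[e^{-\alpha Q(0)-\beta Q(t)};\,T>t]\,\dd t,
\qquad\alpha,\beta\ge0.\]
In addition to [SP1] or [SN1], that paper assumes that for some sector
$\mathscr G=\{q\ne\zs:|\arg(q-\zs)|<\delta\}$ with $\pi/2<\delta\le\pi$,
respectively,

\smallskip
\noindent{\bf [SP2]}\quad $L(\,\cdot\,;\alpha,\beta)$ extends
analytically to $\mathscr G$;

\noindent{\bf [SN2]}\quad $\Phi$ extends analytically to $\mathscr G$.

\begin{proposition}\label{cond}
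Let $X$ be spectrally positive with {\rm [SP1]}, or spectrally negative
with {\rm [SN1]}. If {\rm [NL]} fails, then $\mu$ does not exist, and
{\rm [SP2]}, respectively {\rm [SN2]}, fails.
\end{proposition}

\begin{proof}
Let $X$ be spectrally negative. If [NL] fails, there are real $u\ne0$ and
$v$ with $\EE e^{\ii uX(t)}=e^{\ii vt}$ for all $t$. By right continuity,
almost surely $e^{\ii uX(t)}=e^{\ii vt}$ for all $t$. In particular
\begin{equation}\label{phase}
e^{\ii v\tau(x)}=e^{\ii ux}\quad\text{on }\{\tau(x)<\infty\},
\qquad x>0,
\end{equation}
which forces $v\ne0$. So
$\EE_\pi[e^{\ii u(Q(t)-Q(0))}\mid T>t]=e^{\ii vt}$ has no limit, and
$\mu$ does not exist.

Suppose that $\Phi$ is nevertheless analytic on $\mathscr G$. Then
(\ref{fp}) holds for $\Re q>0$, and (\ref{phase}) gives
$\Phi(q+\ii v)=\Phi(q)+\ii u$ there. By the identity theorem this holds
for $\Re q>\zs$. Since $\zs+\ii v\in\mathscr G$, the derivative
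$\Phi'(q)$ stays bounded as $q\downarrow\zs$. But
$\Phi(\psi(\eta))=\eta$ for large $\eta$, hence for all $\eta>\vs$. So
$\Phi'(\psi(\eta))=1/\psi'(\eta)\to\infty$ as $\eta\downarrow\vs$, a
contradiction.

If $X$ is spectrally positive, then (\ref{LT}) and (\ref{pk}) give
$qL(q;0,0)=1-\EE_\pi e^{-qT}=1-\hat\psi'(0)\hat\Phi(q)/q$. So [SP2]
extends $\hat\Phi$ to $\mathscr G$, and both arguments apply with
$\hat X$ in place of $X$.
\end{proof}

\section{Examples}\label{ex}

\begin{example}\label{bm}
{\it Linear Brownian motion.} Let $X(t)=B(t)-t$, with $B$ a standard
Brownian motion, so that $\pi(\dd x)=2e^{-2x}\dd x$ and $\zs=-1/2$. In
Theorem~\ref{pos} we have $\vs=-1$, $\hat\psi'(0)=1$ and
$V_{-\vs}(y)=2y$. In Theorem~\ref{neg} we have $\vs=1$, $\Phi(0)=2$ and
$\hat V_{\vs}(x)=2x$. Both give
\[\mu(\dd x,\dd y)=xe^{-x}\,ye^{-y}\,\dd x\,\dd y,\]
the pair of Erlang(2) laws found in \cite[Sec.~5]{MPR}. Without the
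corrections of Remark~\ref{misprints}, the first formula would have total
mass $4$ and the second would have rate $3$ in $x$.
\hfill$\diamondsuit$
\end{example}

\begin{example}
{\it The} M/G/1 {\it queue.} Let jobs distributed as $S>0$ arrive at rate
$\lambda>0$ and be served at unit speed, with $\lambda\EE S<1$. Then
\[\hat\psi(\eta)=\eta-\lambda+\lambda\EE e^{-\eta S},\qquad
|\EE e^{\ii uX(1)}|=e^{-\lambda\EE(1-\cos uS)}.\]
Condition [SP1] holds, for instance, if $S$ is bounded or exponential.
Condition [NL] says that $S$ is not concentrated on the multiples of a
single number. So $\mu$ exists for the M/M/1 queue, and also when $S$
takes exactly the two values $1$ and $\sqrt2$. No analytic continuation
has to be examined. By Proposition~\ref{cond}, $\mu$ does not exist for
the M/D/1 queue.
\hfill$\diamondsuit$
\end{example}

\begin{thebibliography}{99}

\bibitem{BB} K. Borovkov and Z. Burq (2001). Kendall's identity for the
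first crossing time revisited. {\it Electron. Commun. Probab.} {\bf 6},
91--94.

\bibitem{Breiman} L. Breiman (1968). {\it Probability.} Addison-Wesley.

\bibitem{Daley} D. J. Daley (1969). Quasi-stationary behaviour of a
left-continuous random walk. {\it Ann. Math. Statist.} {\bf 40},
532--539.

\bibitem{DS} D. Denisov and V. Shneer. Asymptotics for first-passage
times of L\'evy processes and random walks. arXiv:0712.0728.

\bibitem{Hirano} K. Hirano (2001). L\'evy processes with negative drift
conditioned to stay positive. {\it Tokyo J. Math.} {\bf 24}, 291--308.

\bibitem{Iglehart} D. L. Iglehart (1974). Random walks with negative
drift conditioned to stay positive. {\it J. Appl. Probab.} {\bf 11},
742--751.

\bibitem{Kendall} D. G. Kendall (1957). Some problems in the theory of
dams. {\it J. Roy. Statist. Soc. B} {\bf 19}, 207--212.

\bibitem{Kbook} A. E. Kyprianou (2006). {\it Introductory Lectures on
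Fluctuations of L\'evy Processes with Applications.} Springer.

\bibitem{KP} A. E. Kyprianou and Z. Palmowski (2006). Quasi-stationary
distributions for L\'evy processes. {\it Bernoulli} {\bf 12}, 571--581.

\bibitem{EK} E. K. Kyprianou (1971). On the quasi-stationary distribution
of the virtual waiting time in queues with Poisson arrivals. {\it J.
Appl. Probab.} {\bf 8}, 494--507.

\bibitem{MPR} M. Mandjes, Z. Palmowski and T. Rolski (2012).
Quasi-stationary workload in a L\'evy-driven storage system. {\it Stoch.
Models} {\bf 28}, 413--432. Numbering refers to arXiv:1012.2664v2.

\bibitem{Pakes} A. G. Pakes (1973). Conditional limit theorems for a
left-continuous random walk. {\it J. Appl. Probab.} {\bf 10}, 39--53.

\bibitem{PV} Z. Palmowski and M. Vlasiou. Speed of convergence to the
quasi-stationary distribution for L\'evy input fluid queues.
arXiv:1711.04041.

\bibitem{Shepp} L. A. Shepp (1964). A local limit theorem. {\it Ann.
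Math. Statist.} {\bf 35}, 419--423.

\bibitem{Stone} C. Stone (1965). A local limit theorem for nonlattice
multi-dimensional distribution functions. {\it Ann. Math. Statist.}
{\bf 36}, 546--551.

\bibitem{Y1} K. Yamato. A unifying approach to non-minimal
quasi-stationary distributions for one-dimensional diffusions.
arXiv:2012.12971.

\bibitem{Y2} K. Yamato. Existence of quasi-stationary distributions for
spectrally positive L\'evy processes on the half-line. arXiv:2208.11734.

\end{thebibliography}

\end{document}
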